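\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\J}{\mathbf J}
\newcommand{\Mm}{\mathbf M}
\newcommand{\En}{\mathcal E}

\title{Self-stable rolling and turning of a pendulum actuated spherical robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pendulum actuated spherical robots wobble, and the usual remedies are attitude feedback and added friction. We prove that a suitable mass distribution can replace both. The model is the full nonlinear system of hull, yoke and pendulum, with a spherically symmetric hull, ideal rolling on a level plane, and motors that impose a constant drive rate and pendulum angle. For an arbitrary internal mass distribution, we give an explicit necessary and sufficient condition for a steady turn to be exponentially stable. We also decide the nonlinear stability of straight rolling, apart from boundary cases. Robots with fore--aft symmetry are never self-stable. We then construct robots, with opposite products of inertia in the yoke and the pendulum, that are self-stable at every forward speed. One such robot has asymptotically stable straight rolling at every speed. It also has an exponentially stable turn, to the left or right, for every speed and radius that give a small enough precession rate and a lateral acceleration below an explicit bound. Stability is local and concerns tilt and angular velocity, not position or heading. For straight rolling, the basin of attraction does not shrink as the speed tends to zero.
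\end{abstract}

\section*{Nomenclature}
Units are chosen so that the hull radius and the gravitational acceleration equal $1$.

\medskip\noindent
\begin{tabular}{ll}
$u,\ \beta$ & Drive rate and pendulum angle, both relative to the yoke\\
$\gamma,\ a$ & Upward unit vector, unit vector along the drive axle\\
$\omega,\ \Omega$ & Angular velocities of the yoke and the hull\\
$X_h$ & Horizontal part of a vector $X$\\
$M,\ I$ & Total mass, moment of inertia of the hull\\
$\mu,\ P$ & First moment of mass about the hull center, and its length\\
$\J,\ \Mm$ & Inertia tensors of the robot about the hull center and the contact point\\
$A,B,C$;\ $E,F,H$ & Diagonal and off-diagonal entries of $\J$\\
$U,\ W$ & Horizontal and vertical components of $ua$; $U$ is the forward speed\\
$w$ & Precession rate $\omega\cdot\gamma$\\
$\theta,\ \chi$ & Lean angle of the yoke, angle $\theta+\beta$ of the pendulum to the vertical\\
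$\En,\ K$ & Wobble energy, vertical angular momentum about the hull center
\end{tabular}

\section{Introduction}

A spherical robot carries its sensors inside a rolling hull. In a common design, one motor turns the hull about an axle fixed in an internal yoke. A second motor steers by tilting a pendulum sideways. When such a robot is steered or disturbed, the yoke starts to rock, and a camera mounted on it shakes. This oscillation is called wobble.

Schroll \cite{schroll} reproduced wobble in a three-dimensional model. Singhal, Modi, Gupta and Vachhani \cite{singhal} derived approximate formulas for its amplitude and frequency, in a model whose yoke does not pitch. Their goal was to let an operator choose a speed and a pendulum angle and obtain a line or a circle without wobble. In their model the wobble persists under constant commands, so they added feedback linearization of the lean dynamics and tested it in simulation. Wang and Rubenstein \cite{rollbot} used dissipation instead. They placed glass beads inside a one-motor robot and computed the eigenvalues of its steady circles numerically. We ask whether the goal of \cite{singhal} can be met with neither attitude feedback nor a damper.

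There is reason to hope so, because nonholonomic systems can have attracting motions without friction \cite{zbm}. The rattleback \cite{bondi} and the riderless bicycle \cite{bicycle} are the classical examples. The closest precedent we know is a rolling disk carrying eccentric masses that lean and steer with it but do not pitch. Its self-stability is reported by Coleman and Ruina \cite{coleman}, who credit Papadopoulos and Coleman. The idea of damping lateral motion with skewed masses is theirs. For balls with a constant-rate internal drive, Bizyaev, Borisov and Mamaev \cite{bbm} studied the balanced case and found attractors numerically. Costa Villegas and Garc\'ia-Naranjo \cite{cvgn} studied integrals and invariant measures, mainly for balanced or axisymmetric bodies.

A pendulum actuated robot poses three further difficulties. Its yoke pitches, so there are two oscillations to damp. Its precession rate is neutral to first order in straight rolling. Finally, one mass distribution has to serve for left turns, right turns and all speeds. We know of no earlier proof that an undamped robot of this kind can be self-stable. Our results are as follows.

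\begin{itemize}
\item Section \ref{sec:model} gives the exact equations with a freely pitching yoke, an energy identity, and the steady motions.
\item Section \ref{sec:stab} treats an arbitrary internal mass distribution. Fore--aft symmetry rules out self-stability (Proposition \ref{prop:sym}). Theorem \ref{thm:turn} characterizes the exponentially stable turns. Theorem \ref{thm:line} decides the stability of straight rolling except in boundary cases. Under one more inequality, Theorem \ref{thm:basin} gives a common basin of attraction for all speeds up to any given bound.
\item Section \ref{sec:design} contains the main result, Theorem \ref{thm:main}. It gives an explicit family of robots that are self-stable at every forward speed, on straight lines and on turns in both directions. The turns must have a small precession rate and a lateral acceleration below an explicit bound. The pendulum angle need not be small, and may come arbitrarily close to $90^\circ$.
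\end{itemize}

\section{Modeling and dynamics}\label{sec:model}

\subsection{Kinematics and the rolling constraint}

The hull is a unit sphere with its center of mass at its center. Its moment of inertia about every diameter is $I>0$. The drive axle passes through the center. The motors hold $u$ and $\beta$ constant, which idealizes the stiff low-level servos described in \cite{singhal}. The drive motor may do work of either sign, but neither command depends on the motion.

With $\beta$ fixed, the yoke and the pendulum form one rigid body, which we call the \emph{core}. It lies inside the hull and is unbalanced, so $0<P<M$. Until Section \ref{sec:design} its mass distribution is otherwise arbitrary. The hull rolls without slipping on a level plane and is free to spin. If $v$ is the velocity of its center, then
\[
\Omega=\omega+ua,\qquad v=\Omega\times\gamma,\qquad \dot a=\omega\times a,\qquad \dot\mu=\omega\times\mu ,
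\]
where dots denote derivatives in the ground frame.

\subsection{Lagrange--d'Alembert equations}

The virtual displacements are the rotations of the whole robot about the contact point. Thus $\int(\gamma+\rho)\times(\dot v+\ddot\rho+\gamma)\,dm=0$, where $\rho$ is the position relative to the hull center. Expanding gives
\begin{equation}\label{eq:eom}
\frac{d}{dt}(\J\omega+Iua)+M\dot\Omega_h+\gamma\times\ddot\mu+\mu\times(\dot\Omega\times\gamma+\gamma)=0 .
\end{equation}
Balances of this type are derived for internal point masses in \cite{pr,rollbot}. The coefficient of $\dot\omega$ in \eqref{eq:eom} is the positive definite tensor
\[
\Mm=\J+M(\mathrm{Id}-\gamma\gamma^{\mathsf T})+2(\mu\cdot\gamma)\,\mathrm{Id}-\mu\gamma^{\mathsf T}-\gamma\mu^{\mathsf T}.
\]
In a frame fixed in the yoke, $a$, $\mu$ and $\J$ are constant, and $\gamma$ has derivative $\gamma\times\omega$. We obtain a smooth autonomous system for the \emph{state} $(\gamma,\omega)\in S^2\times\mathbb R^3$. All stability statements refer to this system, and \emph{self-stable} means asymptotically stable.

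We will use the two functions
\[
K=\gamma\cdot(\J\omega+Iua),\qquad \En=\tfrac12\,\omega\cdot\Mm\omega+\mu\cdot\gamma+P .
\]
The wobble energy $\En$ is nonnegative. Its only zero is the nondegenerate minimum at $\omega=0$, $\mu=-P\gamma$. They satisfy
\begin{align}
\dot K&=\mu_h\cdot\dot\Omega_h,\label{eq:K}\\
\dot\En&=u\,(\omega\cdot\gamma)\,(M\gamma+\mu)\cdot(\omega\times a).\label{eq:E}
\end{align}
Equation \eqref{eq:K} is the vertical component of \eqref{eq:eom}. For \eqref{eq:E}, take the scalar product of \eqref{eq:eom} with $\omega$. The terms without $u$ give $\dot\En$. The remaining terms of \eqref{eq:eom} are $u[I\dot a+M\dot a_h+\mu\times(\dot a\times\gamma)]$, and $\omega\cdot\dot a=0$.

\subsection{Steady motions}

At an equilibrium of the state, $\omega=w\gamma$ with $w$ constant. The tilt of the yoke is then constant, so there is no wobble. By a \emph{steady motion} we mean an equilibrium with $v\ne0$. Choose the right-handed orthonormal frame $e_1,e_2,e_3=\gamma$ in which
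\begin{equation}\label{eq:frame}
ua=(0,U,W),\quad U>0,\qquad\text{and write}\qquad
\J=\begin{pmatrix}A&F&E\\F&B&H\\E&H&C\end{pmatrix},\quad \mu=(\mu_1,\ell,-p).
\end{equation}
Then $v=Ue_1$, so $e_1$ points forward and $e_2$ points to the left. Put
\[
q=M-p>0,\qquad n=I+q .
\]
For a uniform rotation $\omega=w\gamma$ we have $\dot\Omega=-Uw\,e_1$, and the left side of \eqref{eq:eom} equals
\begin{equation}\label{eq:res}
\big((1+w^2)\ell-w^2H-nUw,\ \ w^2E-(1+w^2)\mu_1,\ \ Uw\mu_1\big).
\end{equation}
The steady motions are therefore the solutions of
\begin{equation}\label{eq:steady}
\mu_1=0,\qquad wE=0,\qquad (1+w^2)\ell=w^2H+nUw .
\end{equation}
A solution with $w\neq0$ is a \emph{steady turn}. Its radius is $U/|w|$ and its lateral acceleration is $U|w|$. The solution with $w=0$ and $\mu=-P\gamma$ is \emph{straight rolling}. We do not consider straight motion with the core upside down.

\section{Stability analysis of the steady motions}\label{sec:stab}

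\subsection{Symmetric robots}

Call the robot \emph{fore--aft symmetric} if $a$ and $\mu$ span a plane and the reflection $\Sigma$ in that plane preserves $\J$. The mass distribution of \cite{singhal} has this property for every $|\beta|<\pi/2$. The standard reversibility argument shows that such a robot cannot be self-stable.

\begin{proposition}\label{prop:sym}
If a steady motion of a fore--aft symmetric robot is Lyapunov stable, then no other motion converges to it.
\end{proposition}

\begin{proof}
Reflecting a motion replaces $(\gamma,\omega,u)$ by $(\Sigma\gamma,-\Sigma\omega,-u)$. Reversing time changes the signs of $\omega$ and $u$. So if $X(t)=(\gamma(t),\omega(t))$ is a solution, then $\Sigma X(T-t)$ is a solution with the same $u$. In a steady motion $X_*$ we have $\mu_1=0$. Hence $\gamma$ lies in the plane of $a$ and $\mu$, and $\Sigma X_*=X_*$.

Suppose that $X(t)\to X_*$ and $X(0)\ne X_*$. For large $T$, the solution $\Sigma X(T-t)$ starts arbitrarily close to $X_*$. It reaches the point $\Sigma X(0)\neq X_*$, which does not depend on $T$. This contradicts stability.
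\end{proof}

\subsection{Linearization}

Fix a steady motion and work in the frame \eqref{eq:frame}, which rotates at the constant rate $w$. With $D=d/dt+w\gamma\times$, equation \eqref{eq:eom} becomes
\begin{equation}\label{eq:rot}
D(\J\omega+Iua)_h+(M+\mu\cdot\gamma)D\Omega_h+\gamma\times(D^2-1)\mu_h=0,\qquad \dot K-\mu_h\cdot D\Omega_h=0 .
\end{equation}
Perturb the core by a small rotation $\xi(t)$ relative to this frame. Then $\delta\Omega=\dot\xi+\delta(ua)$. Using $wE=0$, we find
\begin{gather*}
\delta(ua)=(W\xi_2-U\xi_3,\,-W\xi_1,\,U\xi_1),\qquad
\delta\mu=(-p\xi_2-\ell\xi_3,\,p\xi_1,\,\ell\xi_1),\\
\delta(\J\omega)=\J\dot\xi+w\big(F\xi_1+(C-A)\xi_2-H\xi_3,\ (B-C)\xi_1-F\xi_2,\ 2H\xi_1\big).
\end{gather*}
Substitute these in \eqref{eq:rot}, where the unperturbed value of $D\Omega_h$ is $-Uw\,e_1$. The undifferentiated $\xi_3$ drops out by \eqref{eq:steady}. Writing $s$ for $d/dt$, we obtain $T(s)(\xi_1,\xi_2,\dot\xi_3)^{\mathsf T}=0$, where
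\begin{equation}\label{eq:T}
T(s)=\begin{pmatrix}
m_1s^2+k_1&F(s^2+w^2)+js&Es-\alpha\\
F(s^2+w^2)-js&m_2s^2+k_2&hs\\
Es^2+bs&hs^2-\kappa&Cs
\end{pmatrix}
\end{equation}
and
\begin{equation}\label{eq:coef}
\begin{aligned}
m_1&=A+q-p, & k_1&=p(1+w^2)+w^2(C-B)+nWw-\ell Uw,\\
m_2&=B+q-p, & k_2&=p(1+w^2)+w^2(C-A)+nWw,\\
h&=H-\ell, & j&=nW+w(C-A-B-q+2p),\\
\alpha&=nU+2hw,\qquad & b&=IU+\ell W+(2H-\ell)w,\\
\kappa&=w(pU+\ell W).
\end{aligned}
\end{equation}
The variables $\xi_1,\xi_2,\dot\xi_1,\dot\xi_2,\dot\xi_3$ are linear coordinates for the perturbed state. Hence $\det T(s)$ is the characteristic polynomial of the linearization. It has degree five and leading coefficient $\det\Mm>0$.

A polynomial is Hurwitz if all its roots have negative real part. We use the Hermite--Biehler theorem \cite[Ch.~XV]{gant} in the following form. Write a real polynomial of degree four or five, with positive leading coefficient, as $f(x)+s\,g(x)$ with $x=-s^2$. It is Hurwitz if and only if its second coefficient is positive and the roots of $f$ and $g$ are positive, simple and strictly alternating, starting with a root of $f$.

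\subsection{Circular motion}

In a steady turn $E=0$. Expanding \eqref{eq:T} along its first row gives
\begin{equation}\label{eq:fact}
\det T=F\,(w^2-x)\big(\alpha\kappa-h(b-\alpha)x\big)+s\,R(x),\qquad x=-s^2,
\end{equation}
where
\begin{equation}\label{eq:R}
\begin{split}
R(x)={}&(k_1-m_1x)\big[C(k_2-m_2x)+h(hx+\kappa)\big]-CF^2(w^2-x)^2\\
&-Cj^2x-jhb\,x-\alpha j(hx+\kappa)+\alpha b(k_2-m_2x).
\end{split}
\end{equation}
The even part of \eqref{eq:fact} factors for every mass distribution, and this is what makes the problem tractable. When $Fh(b-\alpha)\neq0$, its roots are $w^2$ and
\[
x_*=\frac{\alpha\kappa}{h(b-\alpha)} .
\]

\begin{theorem}\label{thm:turn}
A steady turn is exponentially stable if and only if
\begin{equation}\label{eq:crit}
Fh(b-\alpha)>0,\qquad x_*>0,\qquad R(\min\{w^2,x_*\})>0>R(\max\{w^2,x_*\}).
\end{equation}
In that case, from every nearby state, the hull center converges exponentially to a fixed circle of radius $U/|w|$.
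\end{theorem}

\begin{proof}
An equilibrium of a smooth system is exponentially stable exactly when its characteristic polynomial is Hurwitz \cite[Ch.~4]{khalil}. The coefficient of $s^4$ in \eqref{eq:fact} is $Fh(b-\alpha)$. The quadratic $R$ has leading coefficient $\det\Mm>0$. For numbers $x_1\le x_2$, it therefore has roots $r_1,r_2$ with $x_1<r_1<x_2<r_2$ exactly when $R(x_1)>0>R(x_2)$. The Hermite--Biehler theorem now gives \eqref{eq:crit}.

Let $w$ be the steady precession rate and $Z$ the position of the hull center. In the yoke frame, $\dot v-w\gamma\times v$ is a smooth function of the state that vanishes at the steady turn, so it decays exponentially. The point $Z+w^{-1}\gamma\times v$ has velocity $w^{-1}\gamma\times(\dot v-w\gamma\times v)$ and therefore converges exponentially. Its distance from $Z$ is $|v|/|w|$, which tends exponentially to $U/|w|$.
\end{proof}

\subsection{Straight rolling}

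Here $w=\ell=\kappa=0$, $k_1=k_2=p=P$, $h=H$, $j=nW$, $\alpha=nU$ and $b=IU$. The last row of $T$ is divisible by $s$, and
\begin{equation}\label{eq:quartic}
s^{-1}\det T=Y(x)+s\,qU\big[EP-(m_2E-FH)x\big],
\end{equation}
where
\[
\begin{split}
Y(x)={}&(P-m_1x)\big[C(P-m_2x)+H^2x\big]+(2EFH-CF^2)x^2\\
&-nW\big[nCW+(n+I)HU\big]x+(P-m_2x)(E^2x+nIU^2).
\end{split}
\]

The mechanism is easiest to see when $F=H=W=0$. The quartic \eqref{eq:quartic} is then the product of a pitch factor $m_2s^2+P$ and a lateral factor
\begin{equation}\label{eq:lateral}
(m_1C-E^2)s^2+qUE\,s+CP+nIU^2 .
\end{equation}
For $E=0$ this gives the wobble frequency found in \cite{singhal}. For $E>0$ it contains a damping term, as for the disk in \cite{coleman}. The damping need not be weak. As $U\to\infty$, the damping ratio tends to $qE/\big(2\sqrt{nI(m_1C-E^2)}\big)$, which exceeds $1$ for a light enough hull. It remains to deal with the pitch mode and the zero eigenvalue.

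Return to the general case. When $E>0$ and $m_2E>FH$, put $\nu=H/E$ and $x_0=P/(m_2-F\nu)>0$, and define
\begin{align*}
\Lambda_0&=x_0\,(CF-EH)\big[(B-A)\nu+F(1-\nu^2)\big],\\
\Lambda&=\Lambda_0+n\big[nCW^2+(n+I)HUW+IF\nu U^2\big].
\end{align*}
For $u>0$, the quantity $\Lambda$ is an affine function of $u^2$ with constant term $\Lambda_0$.

\begin{theorem}\label{thm:line}
\begin{enumerate}
\item[(a)] If $E>0$, $m_2E>FH$ and $\Lambda>0$, then straight rolling is asymptotically stable. Every nearby motion approaches, exponentially fast, a motion on an invariant curve parametrized by $w$. On this curve
\begin{equation}\label{eq:cm}
\dot w=-c_0w^3+O(w^4),\qquad c_0=\frac{UEP}{CP+nIU^2}.
\end{equation}
\item[(b)] Straight rolling is unstable if $E<0$ or $m_2E<FH$. It is also unstable if $E>0$, $m_2E>FH$ and $\Lambda<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E>0$ and $m_2E>FH$. The odd part of \eqref{eq:quartic} vanishes at $x_0$. There we have $P-m_2x_0=-F\nu x_0$ and $P-m_1x_0=(B-A-F\nu)x_0$. Substituting, and using $H^2-CF\nu=-\nu(CF-EH)$, gives
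\[
Y(x_0)=-x_0\Lambda .
\]
Also $Y(0)=P(CP+nIU^2)>0$, and $Y$ has leading coefficient $\det\Mm$. By the Hermite--Biehler theorem, the quartic is Hurwitz exactly when $\Lambda>0$.

A polynomial with all roots in the closed left half-plane is a limit of Hurwitz polynomials. If \eqref{eq:quartic} is such a polynomial, its coefficients are therefore nonnegative, and $\Lambda\ge0$ whenever both odd coefficients are positive. So in each case of (b) some eigenvalue has positive real part.

Assume now the hypotheses of (a). Zero is a simple eigenvalue, with eigenvector $(\xi_1,\xi_2,\dot\xi_3)=(nU/P,0,1)$. Hence there is a center manifold, of any prescribed finite smoothness, parametrized by $w=\omega\cdot\gamma$. On it,
\[
\frac{dK}{dw}(0)=C+\frac{nIU^2}{P}>0 .
\]
Suppose that $\dot w=O(w^k)$ on this curve, with $k=2$ or $3$. We know this for $k=2$. The derivative of the state is then $O(w^k)$, so $\omega=w\gamma+O(w^k)$ and $\dot\omega=O(w^k)$. In the instantaneous frame \eqref{eq:frame}, it follows that $\dot\Omega_h=-Uw\,e_1+O(w^k)$ and that the vector \eqref{eq:res} is $O(w^k)$. Thus $\ell=O(w)$ and $\mu_1=Ew^2+O(w^k)$. Equation \eqref{eq:K} gives
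\[
\dot K=-UEw^3+O(w^{k+1}).
\]
The case $k=2$ shows that $\dot w=O(w^3)$. The case $k=3$ then gives \eqref{eq:cm}, because $U$ and $E$ differ from their equilibrium values by $O(w)$. Since $c_0>0$, the equilibrium is asymptotically stable on the center manifold. The reduction theorem \cite[Chs.~1--2]{carr} states that it is then asymptotically stable in the full system, and that each nearby solution exponentially approaches a solution on the center manifold.
\end{proof}

Changing the sign of $u$ changes the sign of $E$. A robot that satisfies (a) is therefore unstable when it is driven backwards with the same $\beta$.

\subsection{Low forward speeds}

Wobble is most troublesome at low speed \cite{singhal}. The linear damping in \eqref{eq:quartic} vanishes as $u\to0$, while the nonlinear terms do not. One might therefore expect the basin of attraction to collapse. The identity \eqref{eq:E} prevents this.

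\begin{theorem}\label{thm:basin}
Suppose that the hypotheses of Theorem \ref{thm:line}(a) hold at a drive rate $\bar u>0$, and that $\Lambda_0>0$. Then there are constants $\En_0,c,c'>0$ such that, for every $u\in(0,\bar u]$, every motion with $\En(0)\le\En_0$ satisfies
\[
\En(t)\le\frac{c'\,\En(0)}{1+c\,u\,\En(0)\,t}\qquad(t\ge0).
\]
\end{theorem}

\begin{proof}
Since $\Lambda$ is affine in $u^2$, it is positive for all $u\in[0,\bar u]$. Let $\mathcal X_u$ be the vector field. We show that for $u\geq0$ near any given $u_0\in[0,\bar u]$ there is a function $V$, comparable to $\En$, with
\begin{equation}\label{eq:V}
\mathcal X_uV\le-c\,uV^2
\end{equation}
near the equilibrium. The neighborhood and the constants will not depend on $u$. Integrating \eqref{eq:V} and using the compactness of $[0,\bar u]$ then proves the theorem.

\emph{Step 1: coordinates.} Because $Y(0)>0$, zero is a simple eigenvalue for all $u\in[0,\bar u]$. Choose coordinates $(z,\eta)\in\mathbb R^4\times\mathbb R$, smooth in $u$, in which the linearization is $\operatorname{diag}(L_u,0)$ and $\partial w/\partial\eta=1$ at the origin. Subtract from $z$ the degree four Taylor polynomial of the center manifold. Its coefficients are found recursively by inverting $L_u$, so they are smooth in $u$ up to $u=0$. By \eqref{eq:cm}, and by continuity at $u=0$,
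\begin{equation}\label{eq:nf}
\dot z=L_uz+O(|z|^2+|z||\eta|+|\eta|^5),\qquad
\dot\eta=-c_0\eta^3+O(|z|^2+|z||\eta|+\eta^4).
\end{equation}
Note that $c_0/u$ has a positive limit as $u\to0$.

\emph{Step 2: mixed terms.} Let $\Phi$ be a function, smooth in $(z,\eta,u)$, with no constant or linear term in $(z,\eta)$. Suppose that the quadratic part of $\Phi(z,0)$ is negative definite, and that $\Phi(0,\eta)$ begins with a negative multiple of $\eta^4$. Since $L_u$ is invertible, we can choose $v_1\in\mathbb R^4$ and then $v_2\in\mathbb R^4$, smoothly in $u$, so that
\[
\widetilde\Phi=\Phi+\mathcal X_u\big[(\eta v_1+\eta^2v_2)\cdot z\big]
\]
has no terms $\eta z_i$ or $\eta^2z_i$. If $\Phi$ has no terms $\eta z_i$, then $v_1=0$. By \eqref{eq:nf}, the correction changes neither the terms $z_iz_k$ nor the powers of $\eta$ up to the fourth. All other terms are
\[
O(|z|^3+|\eta||z|^2+|\eta|^3|z|+|\eta|^5)=o(|z|^2+\eta^4).
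\]
Thus $\widetilde\Phi\le-c(|z|^2+\eta^4)$ near the origin, locally uniformly in $u$. In particular, $\widetilde\Phi$ is at most a negative multiple of $\En^2$ there.

\emph{Step 3: $u_0>0$.} The matrix $L_u$ is Hurwitz, so $L_u^{\mathsf T}S+SL_u=-\mathrm{Id}$ has a positive definite solution $S$. Apply Step 2 to $\Phi=\mathcal X_u(\eta^2+z^{\mathsf T}Sz)$. Here $v_1=0$, and $V=\eta^2+z^{\mathsf T}Sz+\eta^2v_2\cdot z$ has the required properties.

\emph{Step 4: $u_0=0$.} By \eqref{eq:E}, $\mathcal X_u\En=u\Phi_0$, where $\Phi_0$ is smooth and has no constant or linear term. Write $\En(0,\eta)=\epsilon_0\eta^2+O(\eta^3)$ with $\epsilon_0>0$. Then \eqref{eq:nf} gives
\[
\Phi_0(0,\eta)=-2\epsilon_0(c_0/u)\,\eta^4+O(\eta^5).
\]
This extends to $u=0$, because the Taylor coefficients are continuous in $u$.

At $u=0$ we have $Y(x_0)=-x_0\Lambda_0<0$, so $Y$ has roots $0<x_1<x_0<x_2$. Let $s_k(u)$ be the eigenvalue with $s_k(0)=\mathrm i\sqrt{x_k}$, for $k=1,2$. The polynomial $Y$ depends on $u$ only through $u^2$. The odd part of \eqref{eq:quartic} is $c_1us(x_0-x)$ with a constant $c_1>0$. Implicit differentiation gives
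\[
s_k'(0)=\frac{c_1(x_0-x_k)}{2Y'(x_k)}<0\qquad(k=1,2).
\]
Let $\zeta_1,\zeta_2$ be complex eigencoordinates for $L_u$, smooth in $u$. In the positive definite quadratic part of $\En(z,0)$, the coefficient $\epsilon_k$ of $|\zeta_k|^2$ is positive. The coefficient of $|\zeta_k|^2$ in $\Phi_0$ is $2\epsilon_k\operatorname{Re}s_k(u)/u$, which has a negative limit as $u\to0$.

Every other quadratic monomial in the $\zeta_k$ and $\bar\zeta_k$ is an eigenfunction of differentiation along $L_uz$. Its eigenvalue is nonzero at $u=0$, since $x_1\ne x_2$. These monomials can therefore be removed from $\Phi_0$ by adding $\mathcal X_u\Psi$, for a real quadratic form $\Psi(z)$ that is smooth in $u$. This addition vanishes at $z=0$. Step 2 now applies to $\Phi=\Phi_0+\mathcal X_u\Psi$. For small $u$, the function
\[
V=\En+u\big[\Psi(z)+(\eta v_1+\eta^2v_2)\cdot z\big]
\]
is comparable to $\En$, and $\mathcal X_uV=u\widetilde\Phi$. This gives \eqref{eq:V}.
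\end{proof}

\section{Design of a self-stable robot}\label{sec:design}

\subsection{Approach}

Theorem \ref{thm:line} asks for $E>0$, whereas a steady turn needs $E=0$. Moreover, $F$ changes sign between a left turn and its mirror image. We meet these demands by giving the yoke and the pendulum opposite products of inertia. Steering then changes both $E$ and $F$.

Give the yoke an orthonormal frame whose first axis is the pendulum hinge and whose second axis is $a$. Both axes pass through the hull center. The pendulum frame is obtained by rotating through $\beta$ about the hinge. As in \cite{singhal}, the center of mass of the yoke is at the hull center. The pendulum has first moment $(0,0,-P)$ in its own frame. Let the inertia tensors of the two bodies about the hull center, in their own frames, be
\begin{equation}\label{eq:design}
\J_y=\begin{pmatrix}A_y&0&\varepsilon\\0&B_y&0\\\varepsilon&0&B_y\end{pmatrix},\qquad
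\J_p=\begin{pmatrix}A_p&0&-\lambda\varepsilon\\0&B_p&0\\-\lambda\varepsilon&0&B_p+d\end{pmatrix}.
\end{equation}
Put $A=I+A_y+A_p$ and $B_0=I+B_y+B_p$. We require
\begin{equation}\label{eq:ineq}
\varepsilon>0,\qquad 0<\lambda<1,\qquad d\ge0,\qquad M\ge2P,\qquad A<\Theta:=P+\frac{d(M-P)}{P}<B_0 .
\end{equation}
The last condition will place $x_*$ between the two roots of $R$ in gentle turns at every speed. A physical example is given after the proof.

Suppose that the hinge points along $e_1$ and the yoke leans by $\theta$. With $\chi=\theta+\beta$, the quantities in \eqref{eq:frame} are
\begin{equation}\label{eq:entries}
\begin{gathered}
U=u\cos\theta,\qquad W=u\sin\theta,\qquad \mu_1=0,\qquad \ell=P\sin\chi,\qquad p=P\cos\chi,\\
B=B_0+d\sin^2\chi,\qquad C=B_0+d\cos^2\chi,\qquad H=-d\sin\chi\cos\chi,\\
E=\varepsilon(\cos\theta-\lambda\cos\chi),\qquad F=\varepsilon(\lambda\sin\chi-\sin\theta).
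\end{gathered}
\end{equation}
Define
\[
\beta_0=\arccos\lambda,\qquad \sigma_{\max}=\frac{\lambda P}{(I+M)\sqrt{1+\lambda^2}-P}.
\]

\subsection{Results}

\begin{theorem}\label{thm:main}
Every robot of the form \eqref{eq:design} that satisfies \eqref{eq:ineq} has the following properties.
\begin{enumerate}
\item[(a)] If $0<|\beta|<\beta_0$, then straight rolling is asymptotically stable for every $u>0$. The conclusion of Theorem \ref{thm:basin} holds for every $\bar u>0$.
\item[(b)] For every $\bar\sigma\in(0,\sigma_{\max})$ there is $w_0>0$ with the following property. Let the speed $U$ and the precession rate $w$ satisfy
\[
0<U<\infty,\qquad 0<|w|\le w_0,\qquad U|w|\le\bar\sigma .
\]
Then there are constant commands $u>0$ and $\beta$, with $\beta_0<|\beta|<\pi/2$, under which the robot has an exponentially stable steady turn with speed $U$ and precession rate $w$.
\end{enumerate}
\end{theorem}

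The bound $w_0$ does not depend on the speed. Every radius is thus covered at all low enough speeds, and every speed is covered at all large enough radii.

\begin{proof}
(a) In straight rolling $\chi=0$ and $\theta=-\beta$. By \eqref{eq:entries}, $H=0$, $E=\varepsilon(\cos\beta-\lambda)>0$ and $F=\varepsilon\sin\beta\ne0$. Also $m_2>0$, since it is a diagonal entry of $\Mm$. Hence $m_2E>FH$, $\Lambda_0=x_0CF^2>0$ and $\Lambda=\Lambda_0+n^2CW^2>0$. Theorems \ref{thm:line} and \ref{thm:basin} apply.

(b) The design is left--right symmetric, so we may assume that $w>0$.

\emph{Step 1: the commands.} For $0\le\chi<\arctan\lambda$, put
\[
\theta=-\arccos(\lambda\cos\chi),\qquad \tau=\tan\theta<0,\qquad y=-\ell\tau\ge0,\qquad \varrho=1+\frac{d\cos\chi}{P}.
\]
Then $E=0$, $F>0$ and $h=-\varrho\ell$. The remaining condition in \eqref{eq:steady} reads
\begin{equation}\label{eq:sigma}
Uw=\sigma(\chi,w):=\frac{\ell(1+\varrho w^2)}{n}.
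\end{equation}
As $\chi\to\arctan\lambda$, we have $\sigma(\chi,0)\to\sigma_{\max}$. Fix $\chi_1<\arctan\lambda$ with $\sigma(\chi_1,0)\ge\bar\sigma$. Since $\sigma(0,w)=0$ and $\sigma(\chi_1,w)\ge\bar\sigma$, equation \eqref{eq:sigma} has a solution $\chi\in(0,\chi_1]$. The commands
\begin{equation}\label{eq:cmd}
\beta=\chi-\theta,\qquad u=U/\cos\theta
\end{equation}
give the required steady turn. Clearly $\beta>\beta_0$. Also $\cos\theta=\lambda\cos\chi>\sin\chi$, so $\beta<\pi/2$. It follows that
\[
p-y=\frac{P\cos\beta}{\cos\theta}>0\qquad\text{on }[0,\chi_1].
\]

From now on we regard $(\chi,w)\in[0,\chi_1]\times[0,w_0]$ as the parameters, with $U=\sigma/w$ when $\chi,w>0$. We will decrease $w_0$ finitely many times.

\emph{Step 2: the first two conditions in \eqref{eq:crit}.} From \eqref{eq:coef} and \eqref{eq:sigma},
\[
\alpha=nU\,\frac{1-\varrho w^2}{1+\varrho w^2},\qquad
\alpha-b=U\Big(q+y-\frac{nw^2}{1+\varrho w^2}\Big),\qquad \kappa=\sigma\,(p-y).
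\]
So $Fh(b-\alpha)=F\varrho\ell(\alpha-b)>0$ for $\chi,w>0$, if $w_0$ is small. Moreover,
\[
x_*=\frac{(1-\varrho w^2)(p-y)}{\varrho\,\big(q+y-nw^2/(1+\varrho w^2)\big)} .
\]
This expression is continuous on the closed parameter rectangle and positive at $w=0$. Hence $x_*>w^2$ if $w_0$ is small. It remains to prove that
\begin{equation}\label{eq:goal}
R(w^2)>0>R(x_*).
\end{equation}

\emph{Step 3: separating the speed.} The coefficients $k_1,k_2,\kappa$ contain $U$ only through $Uw=\sigma$. The other coefficients that contain $U$ are
\[
\alpha=nU+2hw,\qquad b=(I-y)U+(2H-\ell)w,\qquad j=n\tau U+(C-A-B-q+2p)w .
\]
They enter \eqref{eq:R} only through products of two of them. Replacing $Uw$ by $\sigma$ in these products gives
\[
R=R_0+U^2R_2,
\]
where the coefficients of the polynomials $R_0$ and $R_2$ are continuous on the closed rectangle, and
\[
R_2(x)=-Cn^2\tau^2x-n\tau h(I-y)x-n^2\tau(hx+\kappa)+n(I-y)(k_2-m_2x).
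\]
We show that $R_2$ satisfies \eqref{eq:goal} along the whole edge $w=0$, and that $R_0$ does so at the corner $\chi=w=0$.

\emph{Step 4: the edge.} At $w=0$ we have $n\sigma=\ell$. Thus $k_2=p-y$ and $n\tau\kappa=-y(p-y)$. Together with $\tau h=\varrho y$, this gives
\[
\frac{R_2(x)}{n}=I(p-y)-x\big[nC\tau^2+\varrho y(I+n-y)+(I-y)m_2\big].
\]
In particular $R_2(0)>0$. Now use $p-y=\varrho(q+y)x_*$ and the identity $I(q+y)-y(I+n-y)=(I-y)(q-y)$. We obtain
\begin{equation}\label{eq:R2}
\frac{R_2(x_*)}{n\,x_*}=-\big[nC\tau^2+(I-y)N\big],
\end{equation}
where
\[
N=m_2-\varrho(q-y)=B-(p-y)-(\varrho-1)(q-y).
\]
Since $M\ge2P$, we have $0\le y<p\le q$. Hence $N<B$, and $B\le C$ because $\chi<\pi/4$. In the other direction,
\[
N\ge B-P-(\varrho-1)q=B_0-P+d-\frac{dM\cos\chi}{P}\ge B_0-\Theta>0 .
\]
Finally $|\theta|>\chi$, so $y=p|\tau|\tan\chi<n\tau^2$. The bracket in \eqref{eq:R2} is therefore at least $y(C-N)+IN>0$. So $R_2(x_*)<0$.

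\emph{Step 5: the corner.} At $\chi=w=0$ we have $\sigma=h=\kappa=0$ and $x_*=P/(\varrho q)$, and
\[
R_0(x)=C\big[(P-m_1x)(P-m_2x)-F^2x^2\big].
\]
Here $P-m_1x_*=(\Theta-A)x_*>0$ and $P-m_2x_*=(\Theta-B_0)x_*<0$. Hence $R_0(0)>0>R_0(x_*)$.

\emph{Step 6: conclusion.} By Step 4 and compactness, for small $w_0$ there is $c>0$ such that $R_2(w^2)\ge c$ and $R_2(x_*)\le-c$ on the whole rectangle. By Step 5, after decreasing $w_0$, there is $\chi_0\in(0,\chi_1)$ such that $R_0(w^2)>0>R_0(x_*)$ for $\chi\le\chi_0$. For these $\chi$, inequality \eqref{eq:goal} holds whatever the value of $U$.

For $\chi\ge\chi_0$, equation \eqref{eq:sigma} gives $U\ge P\sin\chi_0/((I+M)w_0)$, while $R_0(w^2)$ and $R_0(x_*)$ are bounded. After a last decrease of $w_0$, the term $U^2R_2$ determines both signs in \eqref{eq:goal}. Theorem \ref{thm:turn} completes the proof.
\end{proof}

\paragraph{An example.} The following robot shows that \eqref{eq:ineq} can be met with positive masses inside the hull.

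\begin{center}
\begin{tabular}{|l|l|}
\hline
Hull & Thin shell of mass $0.6$, so that $I=0.4$\\
Yoke & Four masses $0.1$, at $(0.8,\pm0.2,-0.2)$ and $(-0.8,\pm0.2,0.2)$\\
Pendulum & Four masses $0.25$, at $(0.6,\pm0.6,-0.3)$ and $(-0.6,\pm0.6,-0.5)$\\
\hline
\end{tabular}
\end{center}

Here $M=2$, $P=0.4$, $d=0.19$, $\varepsilon=0.064$ and $\lambda=15/16$, and
\[
A=0.962<\Theta=1.16<B_0=1.202 .
\]
This gives $\beta_0\approx20.4^\circ$ and $\sigma_{\max}\approx0.130$. For comparison, consider any robot with the same $I$, $M$ and $P$. By \eqref{eq:steady}, its steady turns, stable or not, have lateral acceleration at most $P/\sqrt{(I+M)^2-P^2}\approx0.169$ in the limit $w\to0$.

Individual turns can be checked directly with Theorem \ref{thm:turn}. Take $\sin\chi=0.28$ and $w=0.05$, so that $\beta\approx42.1^\circ$ and $U\approx1.115$. Then $x_*\approx0.136$ and $R(x)\approx7.34x^2-6.52x+0.473$, with roots near $0.080$ and $0.809$. The turn is exponentially stable. Its decay is slow, since the eigenvalues sum to $-Fh(b-\alpha)/\det\Mm\approx-0.002$.

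\paragraph{Teleoperation.} By the implicit function theorem, each turn of Theorem \ref{thm:main}(b) persists, and remains exponentially stable, under small changes of the internal mass distribution. The standard argument for slowly varying systems \cite[Ch.~9]{khalil} also allows the operator to change the commands.

\begin{corollary}
Let $\mathcal K$ be a compact subset of the parameter set $(0,\chi_1]\times(0,w_0]$ in the proof of Theorem \ref{thm:main}. Let $(\chi(t),w(t))$ be a curve in $\mathcal K$ whose first two derivatives are bounded by $\delta_0$, and apply the commands given by \eqref{eq:sigma} and \eqref{eq:cmd}. Let $\Delta(t)$ be the deviation of the state from the steady turn with the current parameters. If $\delta_0$ and $|\Delta(0)|$ are small enough, then
\[
|\Delta(t)|\le c'\big(e^{-ct}|\Delta(0)|+\delta_0\big)\qquad(t\ge0),
\]
where $c,c'>0$ depend only on the robot and on $\mathcal K$.
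\end{corollary}

\begin{proof}
Varying the commands adds smooth terms to \eqref{eq:eom}, and these vanish when $\dot u=\dot\beta=\ddot\beta=0$. In local coordinates, therefore, $\dot\Delta=L\Delta+O(|\Delta|^2+\delta_0)$, where $L$ is Hurwitz and smooth in the parameters. Let $S$ solve $L^{\mathsf T}S+SL=-\mathrm{Id}$. The derivative of $\Delta^{\mathsf T}S\Delta$ is $-|\Delta|^2+O(|\Delta|^3+\delta_0|\Delta|)$, uniformly on $\mathcal K$. The estimate follows.
\end{proof}

\section{Conclusion and future work}

Persistent wobble under constant commands is not an unavoidable feature of pendulum drives. A fore--aft symmetric robot cannot be self-stable. With opposite products of inertia in the yoke and the pendulum, however, the coupling created by the rolling constraint damps both lean and pitch. It does so at every forward speed, on straight lines and on the turns of Theorem \ref{thm:main}. Theorems \ref{thm:turn} and \ref{thm:line} reduce the same question for other internal mass distributions to a few explicit inequalities.

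The results are local, and they assume ideal rolling and ideal motors. A disturbance shifts the center of the limiting circle. In straight rolling the residual precession generally decays only like $t^{-1/2}$, so the operator still has to correct the heading. The decay rates in gentle turns are small, and we have not optimized them. Natural next steps are to maximize these rates using \eqref{eq:fact} and \eqref{eq:quartic}, to analyze the transitions between lines and turns, and to measure the damping term in \eqref{eq:lateral} on hardware.

\end{document}
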